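# The Price of Distributing Opportunistic Scheduling under Independent Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed Opportunistic Scheduling (DOS) seeks the gains of a scheduler that sees every channel, using stations that see only their own and may be selfish. We study the worst-case loss on conflict graphs of maximum degree $\Delta$, for rates of finite mean that are independent across stations and frames. Threshold random access with $\log_2\log_2\Delta+O(1)$ contention mini slots per frame, configured offline, achieves a fraction $\Omega(\log\log\Delta/\log^2\Delta)$ of the centralized capacity region. The exponent 2 is optimal among all protocols that signal over the collision channel for polylogarithmically many mini slots. Even with unlimited collision-free messages between neighbors, no number of mini slots independent of the network size guarantees a constant fraction. If stations observe their neighbors' successes, the achievable fraction can be kept, up to a factor of order $\varepsilon$, while no station with an honest neighbor can gain more than a factor $1/(1-\varepsilon)$ by deviating. We also give a protocol with $\Delta+1$ mini slots that needs no offline optimization. Under a tariff on channel time that depends only on $\Delta$, every equilibrium of the resulting budget-constrained game is within a factor $O(\log^2\Delta)$ of centralized proportional fairness in geometric mean throughput.**

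## I. Introduction

An opportunistic scheduler serves stations when their channels are good, and normally needs to know all the channels [2]. Distributed Opportunistic Scheduling (DOS) [3] replaces the scheduler with random access and local thresholds. Banchs, García-Saavedra, Serrano and Widmer [1] configure DOS for proportional fairness in a single-hop network. They deter selfish stations with a controller that keeps account of channel time.

Their starting point is that DOS is harder than centralized scheduling, because nobody knows all the channels. In this paper we ask how much harder it is, on an arbitrary conflict graph, and whether selfishness makes the loss larger.

In two cases little is lost. In a symmetric single-hop network, channel-aware ALOHA retains about $1/e$ of the centralized throughput [4]. Without fading, CSMA attains the capacity region of any conflict graph [5], [6], because it can spend many frames searching for good schedules. With both spatial reuse and fast fading, the best schedule changes in every frame. The scheme of [7] approaches the guarantee of greedy scheduling. The guarantee of [8] for limited backoff rates depends on the chromatic number or on the mean-to-peak ratio of the rates. For arbitrary distributions and graphs of maximum degree $\Delta$, these guarantees are of order $1/\Delta$, and we know of no better published one.

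We assume throughout that rates are independent across stations and frames. Our contributions are:

1) Threshold random access with $\log_2\log_2\Delta+O(1)$ mini slots achieves a fraction $\Omega(\log\log\Delta/\log^2\Delta)$ of the centralized region. With no mini slots at all, it achieves $\Omega(\log\log\Delta/\log^3\Delta)$. The configurations are computed offline from the graph and the distributions (Theorem 1).
2) If stations observe their neighbors' successes, these configurations can be protected against arbitrary adaptive and colluding strategies. At the cost of a factor of order $\varepsilon$ in throughput, no station with an honest neighbor gains more than a factor $1/(1-\varepsilon)$ (Theorem 4).
3) With $\Delta+1$ mini slots, a universal tariff replaces the offline computation. Any mixture of stations that run a local controller and stations that play best responses within their budgets comes within $O(\log^2\Delta)$ of centralized proportional fairness. This analysis uses stationary averages in each control interval (Theorems 2 and 3).
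4) The exponent 2 is optimal for all protocols with polylogarithmically many mini slots on the collision channel. It is also optimal, for any number of mini slots independent of the network size, if stations must decide upon measuring their channels, as in DOS. With such a number of mini slots and neither restriction, a loss of $(\log\Delta)^{1-o(1)}$ remains (Theorem 5).

The closest mathematical results concern online selection among $N$ elements under a downward-closed constraint, by one decision maker who knows all its earlier choices. A nearly logarithmic loss is unavoidable [9], and an $O(\log^2N)$ loss is achievable [10]. Rubinstein and Singla [11] use codes to prove a nearly matching lower bound for an adversarial order. We use the groups of rarely valuable elements of [9], and from [11] both the layers of decreasing value and the principle of treating large values first. Our protocols may choose their own order, so the lower bound needs a different obstruction. It comes from expander codes [12] and an overlap gap argument in the style of [13]. Distributed algorithms on a known graph with random inputs are studied in [14] for matching, vertex cover and dominating set.

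Our upper bounds also borrow known ideas. Revealing a small part of an independent set to locate the rest goes back to [15]. The access rule of Section III is the Glauber dynamics behind [6], with the channel as the coin, as in the simulate-then-replace rule of [16]. Prices on a geometric grid appear in [17], and efficiency of budget controllers without convergence in [18].

Section II presents the model and the achievable region. Section III describes the tariff algorithm and Section IV analyzes it. Section V treats selfish stations. Section VI proves the lower bounds, and Section VII concludes.

## II. Analysis and Configuration

### A. System Model

There are $N$ saturated stations, which are the vertices of a conflict graph $G$. We write $i\sim j$ for neighbors. All degrees are at most $\Delta$, and we take this bound to exceed a sufficiently large absolute constant.

Time is divided into frames. In each frame, station $i$ has a rate $R_i\ge0$ with $0<E R_i<\infty$. Rates are independent across stations and i.i.d. across frames. A transmission of $i$ succeeds, and delivers $R_i$, if and only if no neighbor transmits. In [1], [3] each probe gives a fresh sample. Here the rate is fixed during a frame, so that centralized and distributed schedulers face the same channel.

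The *centralized region* $\mathcal C$ consists of the vectors $\mathbf r'\ge0$ with
$$r_i'\le E[R_i\mathbf 1\{i\in S\}]\quad\forall i, \tag{1}$$
where $S$ is an independent set of $G$ chosen, possibly at random, with knowledge of all the rates.

A distributed protocol uses $T$ mini slots at the start of each frame, after which each station transmits or not. We measure overhead by $T$ and do not deduct it from the throughput. Stations may know $G$, all the distributions and the entire past, and may share randomness. Of the current rates, each observes only its own. We distinguish three classes:

- In a *general* protocol, each station can deliver an arbitrary message to each neighbor in every mini slot.
- In an *in-band* protocol, each station either sends an arbitrary packet or stays silent in each mini slot. It learns whether zero, one or several neighbors sent, and receives the packet if exactly one did.
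- A *stopping* protocol is a general protocol in which a station learns its rate only when it chooses to measure it. It must then decide irrevocably whether to transmit in this frame.

A class *achieves a fraction* $\phi$ on a network if, for every $\mathbf r'\in\mathcal C$, one of its protocols gives each station a long-run expected throughput of at least $\phi r_i'$.

Let $U_i(a)$ be the largest value of $E[R_i\mathbf 1_A]$ over randomized events $A$ of probability $a$. It is attained by a threshold rule, with randomization at the threshold. The function $U_i$ is concave, continuous and nondecreasing, and $U_i(0)=0$. We will often use that a Bernoulli variable of mean $t$ has entropy at most $t\ln(e/t)$.

### B. Throughput Analysis

A *configuration* consists of numbers $a_{i\ell}\ge0$ for the priorities $\ell=0,\dots,2^T-1$, with $a_i=\sum_\ell a_{i\ell}\le1$. Station $i$ contends when its rate is in the top fraction $a_i$ of its distribution. It then draws priority $\ell$ with probability $a_{i\ell}/a_i$.

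Contention is by binary countdown. The mini slots correspond to the bits of the priority, most significant first. A remaining contender sends a pulse if its bit is 1. Otherwise it listens, and withdraws if it hears anything. The stations that remain at the end transmit, and may collide. For $T=0$ this is channel-aware ALOHA.

A contender succeeds if its priority exceeds those of all its contending neighbors. Indeed, each of them pulses only when it does up to the first differing bit, and has withdrawn after that bit.

Fix $0<\varepsilon\le1/2$. We call a configuration *light* if
$$\sum_{j\sim i}\ \sum_{\ell'\ge\ell}a_{j\ell'}\le\varepsilon\quad\text{whenever }a_{i\ell}>0 .$$
By independence and the union bound, the throughputs of a light configuration satisfy
$$r_i\ge(1-\varepsilon)U_i(a_i). \tag{2}$$

### C. From a Centralized Schedule to a Configuration

The marginals of a centralized schedule make poor access probabilities, since they do not record which stations are served together. Conditioning on the whole schedule removes the conflicts, but may ask a station to transmit far more often than its channel is good. We condition instead on a small random sample of the schedule. Let
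$$\Lambda=\ln\Delta,\qquad \delta=\frac{\ln\Lambda}{40\Lambda},\qquad D=\frac{24\Lambda}{\delta}=\frac{960\Lambda^2}{\ln\Lambda}.$$

**Lemma 1.** *Let each station independently have at most one random class in $\{0,\dots,2^T-1\}$. Let $S$ be a random independent set, which may depend on the classes. For $v=(i,\ell)$, let $A_v$ indicate that $i$ has class $\ell$, and put*
$$X_v=A_v\mathbf 1\{i\in S\},\quad q_v=EA_v,\quad t_v=EX_v,\quad w_v=2^\ell .$$
*Let $V$ be the sum of $w_vt_v$ over the pairs with $t_v\ge\Delta^{-3}$. Then some light configuration has $a_v\le q_v$ for all $v$ and $\sum_vw_va_v\ge\varepsilon V/(2D)$.*

*Proof:* Keep only the pairs with $t_v\ge\Delta^{-3}$, and order them by nonincreasing class. Call two pairs adjacent if their stations are neighbors. Let $Y_v=X_vB_v$, where the $B_v$ are fresh independent Bernoulli variables of mean $\delta$. Define
$$x_v=P(X_v=1\mid Y_{v'},\ v'<v).$$
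Then $E\sum_vw_vx_v=V$. We discard two kinds of pairs.

*Pairs with too much competition.* Let $\sigma_v$ be the sum of $x_{v'}$ over the earlier pairs $v'$ adjacent to $v$. Given the preceding $Y$'s, the variable $Y_{v'}$ has mean $\delta x_{v'}$. Hence
$$\prod_{v'<v,\ v'\sim v}\frac{1-Y_{v'}}{1-\delta x_{v'}}$$
has mean 1. If $X_v=1$, all the $Y_{v'}$ in this product vanish, and the product is at least $e^{\delta\sigma_v}$. Thus $E[e^{\delta\sigma_v}\mid X_v=1]\le1/t_v$. Since $\sigma_v$ is determined by the $Y$'s preceding $v$, Jensen's inequality gives
$$E[x_v\sigma_v]=E[X_v\sigma_v]\le\frac{t_v\ln(1/t_v)}{\delta}\le\frac{3\Lambda t_v}{\delta}.$$

Let $\sigma_v^+$ be the sum of $x_{v'}$ over all adjacent pairs of the same or a higher class. Pairs of the same class have equal weights, so $\sum w_vx_v\sigma_v^+\le2\sum w_vx_v\sigma_v$. Therefore
$$E\sum_vw_vx_v\mathbf 1\{\sigma_v^+>D\}\le\frac{6\Lambda V}{\delta D}=\frac V4. \tag{3}$$

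*Pairs that are requested too often.* Let $p_v=P(A_v=1\mid Y_{v'},\ v'<v)\ge x_v$. The relative entropy between Bernoulli laws of means $p_v$ and $q_v$ is nonnegative and at least $p_v\ln(p_v/q_v)-p_v$. Its expectation is the mutual information between $A_v$ and the preceding $Y$'s. For $v$ of class $\ell$, this yields
$$(\ln\Lambda-1)\,E[x_v\mathbf 1\{x_v>\Lambda q_v\}]\le I(A_v;Y^{\ge\ell}),$$
where $Y^{\ge\ell}$ collects the $Y$'s of class at least $\ell$.

The $A_v$ of class $\ell$ are independent, so these mutual informations sum to at most $H(Y^{\ge\ell})$. Moreover,
$$H(Y_v)\le\delta t_v\ln(e\Delta^3/\delta)\le4\Lambda\delta t_v=\frac{t_v\ln\Lambda}{10}.$$
Multiply by $2^\ell$ and sum over $\ell$. Each $H(Y_v)$ is counted with total weight at most $2w_v$, so
$$E\sum_vw_vx_v\mathbf 1\{x_v>\Lambda q_v\}\le\frac{V\ln\Lambda}{5(\ln\Lambda-1)}\le\frac V4. \tag{4}$$

By Eqs. (3) and (4), for some outcome of the $Y$'s the pairs with $\sigma_v^+\le D$ and $x_v\le\Lambda q_v$ have $\sum w_vx_v\ge V/2$. Set $a_v=\varepsilon x_v/D$ on these pairs and $a_v=0$ elsewhere. This configuration is light, and $a_v\le q_v$ because $D\ge\Lambda$. ∎

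### D. Achievable Region

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every network of Section II-A, every $T\ge0$, $\varepsilon\in(0,1/2]$ and $\mathbf r'\in\mathcal C$, time sharing among at most $N+1$ light configurations gives*
$$r_i\ge c\,\varepsilon\,\frac{\log\log\Delta}{\log^2\Delta}\,\min\left\{1,\frac{2^T}{\log_2\Delta}\right\}r_i'\qquad\forall i .$$

*Proof:* Fix weights $\omega_i\ge0$ and ignore the stations of weight zero. Put $W_i=\omega_iR_i$ and $m_i=\omega_iU_i(1/\Delta)$. Let $A$ be the maximum of $\sum_i\omega_iU_i(a_i)$ over the compact set of light configurations. The configuration $a_{i0}=\varepsilon/\Delta$ is light, so concavity gives $\sum_im_i\le A/\varepsilon$.

We bound $E\sum_{i\in S}W_i$ for the set $S$ of Eq. (1). By the definition of $m_i$, we have $EW_i\le\Delta m_i$, $P(W_i>\Delta m_i)\le1/\Delta$ and $E[W_i;W_i>\Delta m_i]\le m_i$. Hence the values of $W_i$ outside $(m_i,\Delta m_i]$ contribute at most $2\sum_im_i$.

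Remove each station $i$ that has a neighbor $j$ with $m_j>\Delta^2m_i$. Such a station has $EW_i\le m_j/\Delta$, so the removed stations contribute at most $\sum_jm_j$.

Place a remaining station in block $h\in\mathbb Z$ if $\Delta^{2h}\le m_i<\Delta^{2h+2}$. Distinct blocks of equal parity have no edges between them. In block $h$, give station $i$ class $\ell$ if
$$2^\ell<W_i\Delta^{-2h}\le2^{\ell+1},\qquad 0\le\ell<P=\lceil3\log_2\Delta\rceil .$$
These classes cover $(m_i,\Delta m_i]$. The classes in which $i$ is served with probability below $\Delta^{-3}$ contribute at most $\Delta^{2h}2^{P+1}\Delta^{-3}\le4m_i$.

Split the classes into $\lceil P/2^T\rceil$ runs of at most $2^T$ consecutive classes. Apply Lemma 1 to each block and run, after rescaling the weights. The configurations for one run and all the blocks of one parity together form a light configuration. Since $a_{i\ell}\le q_{i\ell}$, station $i$ could meet these probabilities using only rates of the corresponding classes. Thus $\omega_iU_i(a_i)\ge\Delta^{2h}\sum_\ell2^\ell a_{i\ell}$. Allowing factors of 2 for rounding, for parity and for the lemma, we obtain
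$$\sum_i\omega_ir_i'\le\kappa A,\qquad \kappa=\frac{7+8D\lceil P/2^T\rceil}{\varepsilon}.$$

This holds for all $\omega\ge0$. By the separating hyperplane theorem, $\mathbf r'/\kappa$ is dominated by a convex combination of vectors $(U_i(a_i))_i$ of light configurations. Carathéodory's theorem and Eq. (2) complete the proof. ∎

## III. Tariff Algorithm

### A. Motivation

The configurations of Theorem 1 depend on all the channel distributions, which selfish stations could misreport. We now give a protocol that asks for no reports. It needs more mini slots and, like [1], it targets proportional fairness. As in [1], a station measures its channel only after gaining access, and an integrator keeps account of its channel time. The price of channel time, however, changes from frame to frame.

### B. Channel Access

Assign each station one of $\Delta+1$ mini slots, so that neighbors have different ones. Some stations *hold* the channel, and signal this with a busy tone.

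In its mini slot, station $i$ drops any hold that it has and listens. If no neighbor holds, it measures its rate with an access probability $p_i$, and becomes a holder if the rate exceeds a threshold $\bar R_i$. Randomization at the threshold is allowed. After the last mini slot the holders transmit, and they start the next round of contention as holders. This is a stopping protocol.

Let $a_i\le1/2$ be the probability that $i$ becomes a holder when no neighbor holds. Let $u_i\le U_i(a_i)$ be the expectation of $R_i$ times the indicator of this event. Every update preserves the following distribution on independent sets:
$$\pi(I)=\frac1Z\prod_{i\in I}\lambda_i,\qquad\lambda_i=\frac{a_i}{1-a_i}\le1 .$$
The empty set is reachable from every state in one round, so $\pi$ is the unique stationary distribution. Let $f_i$ be the probability under $\pi$ that no neighbor of $i$ holds. The channel time and the throughput of $i$ are then
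$$t_i=a_if_i,\qquad r_i=u_if_i,\qquad\text{with}\quad f_i\ge1-\sum_{l\sim i}t_l. \tag{5}$$

### C. Algorithm Design

Frames cycle through $J=1+\lceil\log_2(8\Delta)\rceil$ phases, numbered $j=0,\dots,J-1$. Each phase has its own parameters and its own set of holders, which is carried over between the frames of that phase. We add the index $j$ to the quantities in Eq. (5), so that $r_i=\frac1J\sum_jr_{ij}$.

Channel time in phase $j$ has price $2^j$. The tariff imposes
$$s_i:=\sum_j2^jt_{ij}\le1,\qquad a_{ij}\le\tfrac12\quad\forall j. \tag{6}$$
Both constraints concern frequencies that are visible in a station's transmissions. In particular, $a_{ij}$ is the frequency with which a transmission in phase $j$ is followed by another in the next frame of that phase.

Time is divided into control intervals $n=1,2,\dots$ An honest station uses $p_{ij}=1/2$ and $\bar R_{ij}=2^j\beta_i$. It meets its budget on average by updating
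$$\beta_i(n+1)=\left[\beta_i(n)+n^{-1/2}\,(s_i(n)-1)\right]^+ \tag{7}$$
from any $\beta_i(1)\ge0$. As in the control analysis of [1], we model the averages over an interval by their stationary values. A bar over $r_i$, $s_i$ or $\beta_i$ denotes the average over the first $n$ intervals.

## IV. Analysis of the Algorithm

### A. Steady State Analysis

We first show that the protocol cannot leave the channel mostly idle when a central scheduler could serve many stations that are above their thresholds.

**Lemma 2.** *In a given phase, mark the stations independently with probabilities $q_i\le2a_i$. Let $\alpha$ be the size of a largest independent set of marked stations. Then*
$$E\alpha\le\tfrac52\sum_i\left(t_i\,J\ln2+2^{-J}\right).$$

*Proof:* The sum of $2^{-|I|}$ over the independent sets $I$ of marked stations is at least $(3/2)^\alpha$. Its expectation is at most $Z$, because $q_i/2\le\lambda_i$. By Jensen's inequality, $E\alpha\le\frac52\ln Z$.

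Since $\pi(I)\le1/Z$ for all $I$, we have $\ln Z\le H(\pi)\le\sum_it_i\ln(e/t_i)$. Finally, the concave function $t\ln(e/t)$ lies below its tangent at $2^{-J}$, which is $tJ\ln2+2^{-J}$. ∎

The next lemma applies to honest and selfish stations alike.

**Lemma 3.** *Suppose that in each interval each station has a number $\beta_i\ge0$ such that, for all $j$,*
$$\tfrac12P(R_i>2^j\beta_i)\le a_{ij}\le\tfrac12,\qquad u_{ij}\ge\tfrac12E[R_i;R_i>2^j\beta_i]. \tag{8}$$
*Suppose that $\bar s_i\le2$, and let $y_i>0$ satisfy $y_i\ge\max(\bar\beta_i,J\bar r_i)$. Then $\sum_ir_i'/y_i\le22JN$ for every $\mathbf r'\in\mathcal C$.*

*Proof:* Let $\theta=2^{J-1}\ge8\Delta$. In the last phase, each station has an average channel time of at most $2/\theta$, so the average of $f_{i,J-1}$ is at least $3/4$. Also, $\beta_i>4y_i$ in at most a quarter of the intervals. Eqs. (5) and (8) therefore give
$$y_i\ge\tfrac14E[R_i;R_i>4\theta y_i].$$
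Thus $r_i'\le r_i''+4y_i$, where $r_i''=E[R_i;\ i\in S,\ R_i\le4\theta y_i]$.

Fix an interval and put $z_i=\beta_i+4y_i$. If $R_i\le\theta z_i$, then
$$R_i/z_i\le1+\sum_j2^j\,\mathbf 1\{R_i>2^jz_i\}.$$
Sum over $i\in S$. In each phase $j$, apply Lemma 2, marking the stations with $R_i>2^jz_i$. This yields
$$\sum_i\frac{r_i''}{z_i}\le\frac72N+\frac52J\ln2\sum_is_i .$$

By Jensen's inequality, the average of $1/z_i$ over the intervals is at least $1/(5y_i)$. Hence
$$\sum_i\frac{r_i'}{y_i}\le4N+5N\left(\tfrac72+5J\ln2\right)\le22JN,$$
since $J\ge5$. ∎

### B. Controller Analysis

**Theorem 2.** *In the interval model of Section III-C, let all stations run the controller of Eq. (7). Then, for every $\mathbf r'\in\mathcal C$,*
$$\limsup_{n\to\infty}\ \frac1N\sum_i\frac{r_i'}{\bar r_i}\le22J^2=O(\log^2\Delta). \tag{9}$$

*Proof:* Eq. (8) holds by construction. Markov's inequality gives $s_i\le J\,ER_i/(2\beta_i)$. Since also $s_i\le2^J$, the sequence $\beta_i(n)$ is bounded. From Eq. (7),
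$$s_i(n)-1\le\sqrt n\,\big(\beta_i(n+1)-\beta_i(n)\big),$$
$$\beta_i(n)\big(1-s_i(n)\big)\le\frac{\sqrt n}2\big(\beta_i(n)^2-\beta_i(n+1)^2\big)+\frac{4^J}{2\sqrt n}.$$
By summation by parts, the sum of either right-hand side over the first $n$ intervals is $O(\sqrt n)$.

Every transmission in phase $j$ has a rate of at least $2^j\beta_i$, so $\beta_is_i\le Jr_i$ in each interval. It follows that $\bar s_i\le1+o(1)$ and $\bar\beta_i\le J\bar r_i+o(1)$. Lemma 3 now applies with $y_i=J\bar r_i+o(1)$. It keeps $y_i$ bounded away from zero whenever $r_i'>0$, so the $o(1)$ terms vanish in the limit. ∎

By the inequality of arithmetic and geometric means, Eq. (9) puts the geometric mean of the throughputs within a factor $22J^2$ of that of centralized proportional fairness. The thresholds are not required to converge.

## V. Game Theoretic Analysis

### A. Selfish Stations under the Tariff

A selfish station follows the access rule of Section III-B. In each interval it chooses its access probabilities and thresholds to maximize $r_i$ subject to Eq. (6), given the parameters of the others. An *equilibrium* is a profile in which all the selfish stations do so. We take Eq. (6) as a rule of this game.

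**Theorem 3.** *In the interval model, let any subset of the stations be selfish, and let the others run the controller. An equilibrium exists in every interval, and Eq. (9) holds whichever equilibria are played. In particular, if all stations are selfish, every equilibrium satisfies $\frac1N\sum_ir_i'/r_i\le22J^2$ for all $\mathbf r'\in\mathcal C$.*

*Proof:* Fix a selfish station and omit its index. A best response uses $u_j=U(a_j)$, since this maximizes the throughput for given $a_j$.

Let $c_j$ be the probability that no neighbor holds in phase $j$, given that the station itself does not. This number depends only on the other stations. It lies in $[2^{-\Delta},1]$, because each neighbor is idle with conditional probability at least $1/2$. We have
$$f_j=c_j+(1-c_j)t_j=\frac{c_j}{1-(1-c_j)a_j}.$$
The constraint $a_j\le1/2$ is equivalent to $t_j\le c_j/(1+c_j)$. The throughput $f_jU(t_j/f_j)$ is concave in $t_j$, being the perspective of a concave function composed with an affine map. A best response therefore solves a concave program in the variables $t_j$.

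*Existence.* Consider the vectors $(\mathbf c,\mathbf t)$ of the selfish stations, with entries in $[2^{-\Delta},1]$ and $[0,1/2]$ respectively. Set $a_j=\min\{1/2,\ t_j/(c_j+(1-c_j)t_j)\}$. Map $(\mathbf c,\mathbf t)$ to the pairs $(\mathbf c',\mathbf t')$ in which $\mathbf c'$ is generated by these probabilities and $\mathbf t'$ solves the concave programs for $\mathbf c$. The objectives and feasible sets are continuous in $\mathbf c$, so this map has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is an equilibrium.

*Efficiency.* The budget is slack at $\mathbf t=0$, so it has a Lagrange multiplier $\beta\ge0$ with $\beta s=\beta$. Each $a_j$ maximizes
$$f_j\cdot\big(U(a_j)-2^j\beta a_j\big)$$
over $[0,1/2]$. These maxima are nonnegative, and summing them gives $Jr\ge\beta s=\beta$.

Let $q=P(R>2^j\beta)$. On $[0,q]$ the second factor is nonnegative and strictly increasing, while $f_j$ is positive and nondecreasing. Hence $a_j\ge\min(q,1/2)\ge q/2$, and by concavity $u_j\ge U(q)/2=E[R;R>2^j\beta]/2$.

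A selfish station thus satisfies Eq. (8), $s\le1$ and $\beta\le Jr$ in every interval. The estimates for honest stations in Theorem 2 do not depend on the behavior of the others. Lemma 3 completes the proof. ∎

### B. Arbitrary Strategies and Multiple Selfish Stations

We return to the protocol of Theorem 1 and allow unrestricted deviations. Selfish stations may ignore the contention rules, vary their behavior, collude and know all the current rates. Following [1], we assume that a station observes the successful transmissions of its neighbors, and we punish excess channel time.

In the $n$th frame that uses a given configuration, an honest station jams the data transmission if some neighbor $i$ has had more than $a_in+n^{2/3}$ successes in the earlier frames of that configuration.

**Theorem 4.** *Let $r_i$ be the throughputs of the time sharing in Theorem 1. If all stations are honest, jamming almost surely stops and the throughputs are $r_i$. Whatever the selfish stations do, each station $i$ with an honest neighbor almost surely obtains a long-run throughput of at most $r_i/(1-\varepsilon)$.*

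*Proof:* In $n$ frames of a configuration, the number of contentions of an honest station is binomial with mean $a_in$. By Hoeffding's inequality and the Borel–Cantelli lemma, it triggers jamming only finitely often.

A station with an honest neighbor has at most $a_in+n^{2/3}+1$ successes in these frames. For any $\theta\ge0$, it delivers at most $\theta$ times this number plus the sum of $(R_i-\theta)^+$ over all $n$ frames. By the strong law of large numbers, its throughput in these frames is at most
$$\inf_{\theta\ge0}\{\theta a_i+E(R_i-\theta)^+\}=U_i(a_i).$$
Averaging over the configurations and using Eq. (2) gives the result. ∎

## VI. Performance Limits

We now show that the exponent 2 cannot be improved, even if all stations cooperate.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $T\ge1$ and each class below, there is a network with degrees at most $\Delta$ and on/off channels, and a number $\rho>0$ with $(\rho,\dots,\rho)\in\mathcal C$, on which every protocol of the class with $T$ mini slots has an expected total throughput of at most $\phi N\rho$ in each frame. Here*

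- *$\phi=C(\log\log\Delta)^2\log(T\log\Delta)/\log^2\Delta$ for in-band protocols;*
- *$\phi=C(\log\log\Delta)^3/\log^2\Delta$ for stopping protocols;*
- *$\phi=C(\log\log\Delta)^2/\log\Delta$ for general protocols.*

In our network, a good schedule corresponds to a codeword. A central scheduler can choose the codeword to suit the current channels. A distributed protocol must either stay near a word fixed in advance or violate parity checks, and each violated check blocks stations of lower rate.

### A. Construction of the Network

We use two standard facts about binary codes.

- For large even $K$, there is a linear *inner code* of length $K$, dimension $K/2$ and distance at least $K/10$. This is the Gilbert–Varshamov bound.
- There are absolute constants $d\in\mathbb N$ and $\xi\in(0,1)$ such that, for every large multiple $m$ of 4, there are $m/4$ parity checks on $m$ bits with the following properties. Each check has at most $d$ bits, each bit is in at most $d$ checks, and every word of weight $w\le\xi m$ violates at least $w$ checks. This follows from the expansion of random bipartite graphs [12], for example with degrees 8 and 32.

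Let $K$ be the largest power of two with $2^{(d+16)K}\le\Delta$, so that $K=\Theta(\log\Delta)$. Let $\mu=1/(K^3T)$ for in-band protocols and $\mu=1/K^3$ otherwise. Put
$$L=\left\lfloor\frac K{\log_2K}\right\rfloor,\quad b=K^6,\quad\eta=K^{-2},\quad k=\left\lfloor\frac K{16\log_2(K/\mu)}\right\rfloor .$$
We may assume $k\ge1$. Otherwise we are in the in-band case with $\log(KT)=\Omega(K)$, and the claim follows from the one for general protocols. The integer $n$ below is taken large in terms of $K$ and $T$.

*Sites.* There are $L$ levels. Level $\ell=1,\dots,L$ has $n_\ell=nb^\ell$ ordered *sites*, each of which owns $K$ bits. We place the above parity checks on these $m_\ell=Kn_\ell$ bits. For a word $y$, let $\gamma_\ell(y)$ be the fraction of the checks of level $\ell$ that it violates.

Let $\mathcal Y_\ell$ be the space of words of level $\ell$ that satisfy all the checks and restrict to an inner codeword on every site. Its dimension is at least $m_\ell/4$. Suppose that a word of $\mathcal Y_\ell$ is chosen site by site. By linearity, site $s$ has $2^{d_s}$ admissible values whatever the earlier choices. Here $d_s\le K$ and $\sum_sd_s\ge Kn_\ell/4$, so at least $n_\ell/8$ sites have $d_s\ge K/8$.

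*Connections between levels.* Each site of level $\ell$ *reads* one check from each level $h<\ell$. We require two properties at every level:

- (P1) For every word $y$, the fraction of sites whose checks are all satisfied is at most $\prod_{h<\ell}(1-\gamma_h(y))+\eta$.
- (P2) At most $n_\ell/16$ sites read a check that has more than $2^{7K}$ other readers.

Independent uniform choices have both properties with positive probability. The levels before $\ell$ have at most $2n_\ell/K^5$ bits. By Hoeffding's inequality and a union bound, (P1) fails with probability at most $2^{2n_\ell/K^5}e^{-2\eta^2n_\ell}$, which tends to zero as $n\to\infty$. The expected number of readers of a check is at most $8b^L/K\le2^{6K}$. By two uses of Markov's inequality, (P2) fails at some level with probability at most $16L^22^{-K}$.

We *retain* the sites that have $d_s\ge K/8$ and are not exceptional in (P2). There are at least $n_\ell/16$ at level $\ell$. The other sites keep their bits but get no stations.

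*Stations.* The *scope* of a retained site consists of its own bits and those of the checks it reads, at most $(d+1)K$ in all. Its *patterns* are the restrictions to the scope of the words of $\mathcal Y=\prod_\ell\mathcal Y_\ell$. Their number is a power of two.

Let $M=2^{(d+2)K}$. A retained site $s$ of level $\ell$ has $Mb^{L-\ell}$ stations. They are divided into *groups* of equal size $g_s\ge2^K$, one for each pattern. Each station is *on*, with rate $b^{-\ell}$, with probability $\mu/g_s$. Otherwise its rate is zero. A group thus has $\mu$ stations on in expectation.

Two stations are neighbors if their patterns disagree on a common bit. Each bit is in the scope of at most $1+d(2^{7K}+1)$ retained sites, and each site has at most $2^{(d+8)K}$ stations. All degrees are therefore at most $2^{(d+16)K}\le\Delta$.

### B. Centralized Throughput

**Lemma 4.** *The number $\rho=k/(2Mb^L)$ satisfies $(\rho,\dots,\rho)\in\mathcal C$ and $N\rho\ge nLk/32$.*

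*Proof:* The scheduler builds a word of $\mathcal Y$ level by level and site by site. At a retained site, the admissible values correspond to at least $2^{K/8}$ distinct groups. It selects a group with the most stations on, breaking ties uniformly, and serves it. At the other sites it selects an admissible value uniformly. The served stations agree with one word, so they form an independent set.

A group has at least $k$ stations on with probability at least
$$\binom{g_s}{k}\Big(\frac\mu{g_s}\Big)^k(1-\mu)\ge\tfrac12(\mu/K)^k\ge2^{-K/8}.$$
The selected group thus has at least $k/2$ stations on in expectation. By symmetry, this remains true given the earlier choices and the identity of the group.

Each choice is uniform over the admissible values, so the word is uniform on $\mathcal Y$. The pattern at each site is then uniform too. Every station of level $\ell$ obtains at least $b^{-\ell}(k/2)/(Mb^{L-\ell})=\rho$. Finally, $N\ge LnMb^L/16$. ∎

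### C. Distributed Throughput

Fix a protocol and a frame, and condition on the past and on all the coins. The protocol is now a deterministic function of the current on/off states. Let $X_s$ be the number of stations at site $s$ that are on and succeed.

**Lemma 5.** *Suppose that at every site $X_s\le k_0+Y_s$, where $k_0\ge1$, $Y_s\ge0$ and $EY_s\le1/K$. Then, for large $n$, the expected total throughput is $O(k_0\,n\log K)$.*

*Proof:* The total throughput is $n\sum_\ell n_\ell^{-1}\sum_{s\text{ in level }\ell}X_s$.

The patterns of the stations that are on and succeed agree with one another. Let $y$ be the word that they define, with zeros on the remaining bits. Let $y'$ be the word obtained from an independent copy of the states, and put $\gamma_\ell=E\gamma_\ell(y)$. Call a site *active* if $X_s>0$. Call it *moved* if $y$ and $y'$ differ on at least $K/20$ of its own bits.

*Step 1: moving requires violated checks.* Replace the states by their independent copies one at a time. This gives words $y=y^0,y^1,\dots,y^N=y'$, each distributed as $y$. One state affects successes only within distance $T+1$. It therefore affects at most $B$ bits, where $B$ does not depend on $n$. Since $N=O(n)$, the bounded differences inequality shows that, with probability $1-o(1)$,
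$$|\gamma_\ell(y^j)-\gamma_\ell|\le\eta\quad\forall\,\ell,j. \tag{10}$$

Assume Eq. (10), and let $w_j$ be the distance between $y^j$ and $y$ at level $\ell$. The sum of these two words violates at most $(\gamma_\ell+\eta)m_\ell/2$ checks. Hence $w_j\le\xi m_\ell$ implies $w_j\le(\gamma_\ell+\eta)m_\ell/2$.

If $\gamma_\ell+\eta\le\xi$, no $w_j$ lies in $(\xi m_\ell/2,\ \xi m_\ell]$. Since $w_0=0$ and the steps are at most $B$, the sequence cannot cross this gap. If $\gamma_\ell+\eta>\xi$, we use $w_N\le m_\ell$. In both cases $w_N\le(\gamma_\ell+\eta)m_\ell/\xi$, so the fraction of moved sites at level $\ell$ is at most
$$20(\gamma_\ell+\eta)/\xi. \tag{11}$$

*Step 2: violated checks block later levels.* The checks read by an active site are satisfied by $y$. Let $\Gamma_\ell=\sum_{h<\ell}\gamma_h$. By (P1) and Eq. (10), the fraction of active sites at level $\ell$ is at most
$$2e^{-\Gamma_\ell}+\eta. \tag{12}$$

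Use Eq. (11) at the levels with $\Gamma_\ell\le\ln K$, whose $\gamma_\ell$ sum to at most $1+\ln K$. Use Eq. (12) at the other levels. Summed over all levels, the expected fraction of sites that are both active and moved is $O(\log K)$. By the hypothesis, these sites contribute $O(k_0n\log K)$ to the throughput.

*Step 3: sites that do not move deliver little.* At an active site that is not moved, the own bits of $y$ form the unique inner codeword at distance less than $K/20$ from those of $y'$. The groups that succeed at such sites of level $\ell$ are thus determined by $y'$ and by the restriction $z$ of $y$ to the earlier levels.

For fixed $y'$ and $z$, let $F_z$ be the number of stations on in the groups so determined, of which there is at most one per site. Since $y'$ is independent of the actual states, $Ee^{F_z}\le e^{2\mu n_\ell}$. There are at most $2^{2n_\ell/K^5}$ values of $z$, so
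$$E\max_zF_z\le\ln\sum_zEe^{F_z}\le2\mu n_\ell+2n_\ell/K^5\le n_\ell/K .$$
These sites contribute at most $nL/K\le n$. ∎

*Proof of Theorem 5:* We verify the hypothesis of Lemma 5 for each class. Different groups of a site conflict. Hence, if a station succeeds, all the transmitting stations of its site belong to its group.

*General protocols.* A group has at least $j$ stations on with probability at most $\mu^j$. Take $k_0=\lceil(d+1)K/\log_2K\rceil$. Let $Y_s$ be the sum, over the groups of $s$, of the number of stations on in excess of $k_0$. Then $EY_s\le2^{(d+1)K}\cdot2\mu^{k_0+1}\le1/K$.

*Stopping protocols.* Order the measurements by time, breaking ties by index. Consider the first station of the site that decides to transmit. Any other successful station of the site is in the same group and measures later. The unmeasured states still have their prior distribution, so the expected number of such stations that are on is at most $\mu$. We can take $k_0=1$.

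*In-band protocols.* We simulate the protocol while revealing few stations that are on. The data transmission is treated as mini slot $T+1$.

For a site, a bit of its scope and a value of that bit, let $Q$ be the set of stations of the site whose patterns have that value. Every neighborhood is a union of such sets. To determine all receptions in a mini slot, it suffices to find in each $Q$ either two senders or all the senders, together with their states.

Given the earlier receptions, the action of a station depends only on its own state. Go through $Q$, skipping the stations already known to be silent and revealing the states of the others. Stop after finding two senders. A newly revealed station sends in at least one of its two states, and is on with probability at most $1/2$. It is therefore at least as likely to be a sender as to be on. In expectation, at most two stations are newly revealed to be on for each $Q$ and mini slot. This gives at most $4(d+1)K(T+1)$ per site.

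Unrevealed states keep their prior distribution. When a group first has a station revealed to be on, it has at most $\mu$ other stations on in expectation. The group of the first data sender found at the site is determined by the revealed states, and has at most $\mu$ unrevealed stations on in expectation. Let $Y_s$ count the stations of both kinds. Then $X_s\le1+Y_s$ and
$$EY_s\le\mu\,\big(4(d+1)K(T+1)+1\big)\le1/K .$$
We can again take $k_0=1$.

By Lemmas 4 and 5, the total throughput is at most $N\rho\cdot O(k_0\log K/(Lk))$. Substituting $k_0$, $L$ and $k$ gives the three bounds. ∎

Since the centralized vector in Theorem 5 has equal entries, the same losses apply to the minimum throughput and to the geometric mean. No stopping protocol with overhead independent of $N$ can therefore improve the exponent in Theorems 2 and 3. For in-band protocols, Theorems 1 and 5 give the following.

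**Corollary 1.** *Let $\phi(\Delta,T)$ be the supremum of the fractions that in-band protocols with $T$ mini slots achieve on all networks of Section II-A. If $T\ge\log_2\log_2\Delta$ and $\log T=(\log\Delta)^{o(1)}$, then, as $\Delta\to\infty$,*
$$\phi(\Delta,T)=(\log\Delta)^{-2+o(1)}.$$

## VII. Conclusions

Under independent fading and with polylogarithmically many in-band mini slots, the absence of a central scheduler costs a factor $(\log\Delta)^{2+o(1)}$ in the worst case. Thresholds and about $\log_2\log_2\Delta$ mini slots of contention already attain this exponent. Selfishness does not change it, either when planned configurations are policed through channel time or when stations optimize under the tariff with $\Delta+1$ mini slots.

These results concern long-run throughput. We do not bound delay, mixing time or the offline computation, and the networks of Theorem 5 are not geometric. For unlimited collision-free messages and a number of mini slots that depends only on $\Delta$ and is at least $\log_2\log_2\Delta$, our bounds place the exponent between 1 and 2. Its exact value remains open.
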